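# Critical Embedding Dimensions in Contrastive Reasoning Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive planner embeds a question and $M$ reasoning methods in $\mathbb R^d$, trains the embeddings with the InfoNCE loss, and runs the method with the highest score. Two dimensions can represent any routing rule, so one expects training to find a good rule once $d$ is large. We prove that this can fail completely. For every $\varepsilon>0$, every large $d$ and every $M\ge d^C$, there is a task on which a two-dimensional planner has accuracy $1-\varepsilon$, but every $d$-dimensional planner with nearly optimal loss has accuracy at most $\varepsilon$. Here $C$ is an absolute constant, and data, encoder capacity and optimization are unlimited. The proof rests on a sharp threshold for the softmax bottleneck: with only polynomially many labels, the $d$-th dimension alone can be worth $\Omega(\log M)$ nats. We also show that each task has only $O(\varepsilon^{-2}\log M)$ bad dimensions, and that freezing random method embeddings prevents the failure.

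## 1 Introduction

A language model can answer a question by greedy decoding, voting, beam search or tree search, each with many configurations and budgets. Nguyen et al. (2025) propose to choose among these methods before generation starts. Their planner, EPIC, jointly learns a question encoder and one vector per method. Its main training loss is InfoNCE (van den Oord et al., 2018), which here is the softmax cross-entropy for predicting the best method. Their ablation suggests that accuracy tends to improve with the embedding dimension $d$.

When $d\ge M-1$, the softmax can express every distribution over the $M$ methods, at least in the limit, and minimizing the loss gives an optimal planner. An embedding is most useful when $d$ is much smaller than $M$, and then this argument fails. The same situation arises in two-tower retrieval and in the output layer of a language model. This raises a basic question: *how large must $d$ be before minimizing the loss is guaranteed to give an accurate planner?*

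A natural guess is that $d\gg\log M$ suffices, since $M$ nearly orthogonal vectors then fit in $\mathbb R^d$. The guess is correct if the method vectors are drawn at random and frozen. We show that it is false if they are learned.

**Contributions.** We determine the worst-case accuracy of joint training for all large $d$ up to a fixed power of $M$.

- **Complete failure.** For each such $d$, there is a task with almost noiseless labels on which every near-minimizer of the loss is almost always wrong (Theorem 3.1).
- **A threshold of width one.** We construct a prediction problem that a softmax solves in dimension $d$ but cannot solve in dimension $d-1$, even roughly and even on a small fraction of inputs (Theorem 4.2). The lower bound allows arbitrary measurable embeddings with no norm constraint.
- **Limits of the failure.** Two short arguments show that a fixed task has few bad dimensions, and that frozen random embeddings work whenever $d\gg\log M$ (Propositions 3.2 and 3.3).

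Section 2 reviews earlier work, Section 3 states the results on accuracy, and Section 4 builds the hard task. The appendices contain all proofs.

## 2 Related Work

**Low-dimensional softmax and contrastive models.** Yang et al. (2018) identified the softmax bottleneck: logits of rank $d$ cannot express all conditional distributions. Godey and Artzi (2026) note that $d=2$ already suffices to represent the top label and its probability. Zucchet et al. (2026) bound the dimension needed to represent sparse distributions. Bangachev et al. (2026) study dimension in retrieval, and show that InfoNCE can diverge along embeddings that retrieve correctly. Li et al. (2026) bound contrastive approximation error under structural assumptions on the data. These works mainly concern what a model can represent. In our example an accurate rule is easy to represent, but the loss rejects every accurate rule.

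**Calibration of low-dimensional surrogates.** A convex surrogate that is consistent for every $M$-class problem needs dimension $M-1$ (Ramaswamy and Agarwal, 2016). Nueve et al. (2024) exhibit failures for each fixed polytope embedding of smaller dimension, and recover consistency under low noise. Zhang and Scott (2025) bound the excess risk of least-squares label embedding by the coherence of the embedding, which can be $O(\sqrt{\log M/d})$. The negative results in this line fix the embedding before choosing the task. We must fix the task first and then control every embedding that training could select. We know of no earlier result showing that the jointly trained optimum can have vanishing accuracy when $d\gg\log M$.

**Rank lower bounds.** Our proof uses the radial isotropic position of Barthe (1998) and Forster (2002). Two further ideas have precedents. Hatami et al. (2020) show that geometric sign patterns of low rank can have very small margin. D'Angelo and Lebl (2012) bound the rank of a Hermitian polynomial that is divisible by a power of the squared norm. We need a real analogue of the latter phenomenon that assumes no smoothness and works at inverse-polynomial precision.

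## 3 Analysis of Planning Accuracy

A *task* is a random pair $(F,Y)$, where $F$ is the feature vector of a question and $Y\in\{1,\dots,M\}$ is its best method. Write $\eta_i(F)=\Pr(Y=i\mid F)$. A *planner* of dimension $d$ consists of a measurable encoder $g$ with values in $\mathbb R^d$ and vectors $v_1,\dots,v_M\in\mathbb R^d$. Its loss is

$$
\mathcal L=\mathbb E\big[-\log q_Y(g(F))\big],\qquad q_i(g)=\frac{\exp\langle g,v_i\rangle}{\sum_{i'}\exp\langle g,v_{i'}\rangle}.
$$

This is the population form of EPIC's contrastive loss with dot-product similarity. Let $\mathcal L_d^*$ be its infimum in dimension $d$.

The planner picks the method with the highest score, breaking ties by the smallest index. Its *accuracy* is the probability that it picks $Y$. Its *regret* is $\mathbb E\max_i\eta_i(F)$ minus its accuracy. If only method $Y$ solves the question, this accuracy is also the probability of a correct answer.

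### 3.1 Jointly Trained Embeddings

**Theorem 3.1 (Failure of joint training).** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $d_\varepsilon$ such that, for all $d\ge d_\varepsilon$ and $M\ge d^C$, some task with $M$ methods satisfies:*

*(a) a planner of dimension $2$ has accuracy at least $1-\varepsilon$;*

*(b) every planner of dimension $d$ with $\mathcal L\le\mathcal L_d^*+c_\varepsilon\log d$ has accuracy at most $\varepsilon$;*

*(c) $\mathcal L_{d-1}^*\ge\mathcal L_d^*+c_\varepsilon\log d$.*

Thus the worst-case regret tends to $1$, its largest possible value, as $d\to\infty$ with $d\le M^{1/C}$. The tolerance in (b) grows with $d$, so the conclusion does not depend on exact optimization.

The optimal loss always lies between $0$ and $\log M$. For $M=\lceil d^C\rceil$, part (c) therefore says that one dimension accounts for a constant fraction of this entire range.

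### 3.2 The Number of Bad Dimensions

For a fixed task, let $R_d$ be the limit as $\delta\downarrow0$ of the supremum of the regret over $d$-dimensional planners with $\mathcal L\le\mathcal L_d^*+\delta$.

**Proposition 3.2 (Bad dimensions are rare).** *Every task satisfies $R_d^2\le4(\mathcal L_d^*-\mathcal L_{d+1}^*)$. Consequently $\sum_{d\ge1}R_d^2\le4\log M$.*

At most $4\varepsilon^{-2}\log M$ dimensions can have $R_d>\varepsilon$. Apply this to the task of Theorem 3.1 with $M=\lceil d^C\rceil$. Training attains accuracy at least $1-2\varepsilon$ in some dimension $O(\varepsilon^{-2}\log d)$, and accuracy at most $\varepsilon$ in the exponentially larger dimension $d$.

### 3.3 Frozen Embeddings

For comparison, we adapt the coherence argument of Zhang and Scott (2025) to cross-entropy.

**Proposition 3.3 (Frozen embeddings).** *Fix unit vectors $v_i$ with $|\langle v_i,v_{i'}\rangle|\le\mu$ for $i\ne i'$. On every task, an encoder whose loss is within $\delta$ of the infimum for these vectors has regret at most $4\mu+2\sqrt{2\delta}$.*

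Normalized random sign vectors have $\mu\le\sqrt{6\log M/d}$ with probability at least $1-1/M$. On the task above, the regret therefore tends to zero if the method vectors stay at their random initialization. It is learning them that destroys the accuracy.

## 4 A Task with a Critical Dimension

We first build a prediction problem that needs all $d$ dimensions. We then give it a small weight inside an easy routing task.

### 4.1 Measurement Labels

Given a large $d$, let $r$ be the least integer with $\binom{r+2}{2}\ge d$. Then $r\le d\le r^2$. For a large absolute integer $N$, chosen in Appendix B.6, put

$$
h=r^{-N},\qquad m=h^{-4}.
$$

**Convention.** We write $A\lesssim B$ if $A\le r^{C'}B$ for all $r\ge r_0(N)$, where *the exponent $C'$ does not depend on $N$*.

Write $\binom{r+2}{2}-d=15n_1+n_2$ with $0\le n_2<15$. This number is at most $r$. Define a random vector $U\in\mathbb R^r$ by splitting the coordinates of $\sqrt r\,U$ into

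- $n_1$ blocks of the form $(\zeta_i\zeta'_l)_{i\le2,\,l\le6}$,
- $n_2$ blocks of the form $(\zeta_i\zeta'_l)_{i\le2,\,l\le2}$,
- $r-12n_1-4n_2$ single coordinates $\zeta$.

Each block has its own variables, and all variables are independent and uniform on $[-1,1]$. The blocks serve only to reach values of $d$ that are not triangular numbers.

Let $\sigma$ be one more variable. The $\binom{r+2}{2}$ products of two coordinates of $(\sigma,U)$ are monomials in the underlying variables. They coincide only through the $15n_1+n_2$ vanishing $2\times2$ minors of the blocks, so exactly $d$ are distinct. Let $\Phi(\sigma,u)\in\mathbb R^d$ list one product for each distinct monomial. For $u$ in the range of $U$, every quadratic form in $(\sigma,u)$ is a linear function of $\Phi(\sigma,u)$.

**Proposition 4.1 (Measurement directions).** *For large $r$ there are $u_1,\dots,u_m$ in the range of $U$ such that:*

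*(a) $\frac14\le|u_j|\le1$, and $|\langle u_j,u_{j'}\rangle|\le r^{-1/3}|u_j||u_{j'}|$ for $j\ne j'$;*

*(b) if $J$ is uniform on $\{1,\dots,m\}$ and $\sigma\mid J\sim\mathcal N(0,|u_J|^2)$, then for all unit $\lambda\in\mathbb R^d$ and all $z>0$,*

$$
\Pr\big(|\langle\lambda,\Phi(\sigma,u_J)\rangle|\le z\big)\lesssim z^{1/4}+h^2.
$$

Fix such directions. Let $[\cdot]$ round to the nearest point of the grid $h\mathbb Z\cap[-r,r]$. A *measurement label* is a pair $(j,s)$ with $j\le m$ and $s$ in this grid. For $x\in\mathbb R^r$, let $\nu_x$ be the law of

$$
\big(J,\ [\langle x,u_J\rangle+h\Lambda]\big),
$$

where $J$ is uniform and $\Lambda$ is independent with density $\frac12e^{-|z|}$. Throughout, $X\sim\mathcal N(0,I_r)$, and subsets of $\mathbb R^r$ are measured by this law.

### 4.2 Rigidity

The scores $-(s-\langle x,u_j\rangle)^2/h^2$ are linear in $\Phi(s,u_j)$. They have dimension $d$ and predict the measurement label with cross-entropy $\log m+O(1)$. The next theorem shows that no dimension can be saved. In it, $\ell(x,y)$ plays the role of $-\log(mq_y)$.

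**Theorem 4.2 (Rigidity).** *For a suitable absolute $N$ and all large $d$, the following holds. Let $G\subset\mathbb R^r$ have measure at least $1/r$. For $x\in G$ and measurement labels $y$, let*

$$
\ell(x,y)=a(x)+\langle g(x),v_y\rangle,
$$

*where $a,g$ are measurable and $g(x),v_y\in\mathbb R^n$. Suppose that every $x\in G$ satisfies*

$$
|a(x)|\le r,\qquad \sum_y e^{-\ell(x,y)}\le m,\qquad \mathbb E_{Y\sim\nu_x}\ell(x,Y)\le\tfrac14\log r. \tag{1}
$$

*Then $n\ge d$.*

The proof has three parts.

1. Locating a measurement to precision $h$ forces scores of size about $h^{-2}$. After normalization, they nearly vanish to second order where $s=\langle x,u_j\rangle$.
2. The encoder may be arbitrarily rough, so we replace it locally by a bounded rational function. The derivatives of this function are controlled by its degree alone.
3. If $n<d$, a smooth score that vanishes to second order must vanish to every order. This contradicts the normalization.

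### 4.3 The Planning Task

Let $K=\lceil4/\varepsilon\rceil$. The methods are $K$ *anchors*, all measurement labels, and enough unused methods to make $M$ in total. The first two groups have at most $r^{5N+2}$ members, so we may take $C=5N+2$.

The question feature is $F=(X,S)$, where $S$ is a uniform anchor independent of $X$. The best method is

$$
Y=\begin{cases}
S&\text{with probability }1-2/K,\\
\text{an independent uniform anchor}&\text{with probability }1/K,\\
\text{a sample from }\nu_X&\text{with probability }1/K.
\end{cases}
$$

Reading $S$ gives almost all of the accuracy but saves only about $\log K$ nats. Predicting the measurements gives almost no accuracy but saves order $K^{-1}\log d$ nats. By rigidity, dimension $d$ cannot do both.

### 4.4 Discussions

**Discussion 1 (Other architectures).** The proof of Theorem 3.1(b) compares the planner with one reference planner, whose encoder is quadratic in $X$ and has a constant coordinate. The conclusion therefore holds within any model class containing this reference. One example is the class of softmax models of dimension $d-1$ with learned biases.

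**Discussion 2 (EPIC's regularizer).** EPIC also penalizes pairs of methods that differ only in their sampling budget. If the universe has no such pair, this term is zero, and the theorem applies to the full objective.

**Discussion 3 (Scope).** The theorem is a worst-case asymptotic result, and our exponent $C$ is very large. It makes no prediction for the experimental setting $M=81$, $d=64$ of Nguyen et al. (2025). The reference planner uses polynomially large scores, so the theorem also does not cover substantial norm penalties.

## 5 Conclusion

Jointly minimizing a low-dimensional contrastive loss gives no worst-case accuracy guarantee, even when the labels are almost noiseless and the dimension is a fixed power of the number of methods. A rare part of the task can occupy every dimension at once. Bad dimensions are few for each task, which supports validating over several dimensions, and frozen random method vectors avoid the problem. The largest dimension at which constant regret is possible remains open.

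## References

- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- J. D'Angelo, J. Lebl. Pfister's theorem fails in the Hermitian case. *Proc. Amer. Math. Soc.*, 2012.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- N. Godey, Y. Artzi. Lost in backpropagation: the LM head is a gradient bottleneck. arXiv:2603.10145, 2026.
- H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.
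- Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
- B. Nguyen, H. T. Nguyen, R. She, X. Fu, V. A. Nguyen. Reasoning planning for language models. *NeurIPS*, 2025. arXiv:2511.00521.
- E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.
- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.
- J. Zhang, C. Scott. Label embedding via low-coherence matrices. *TMLR*, 2025.
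- N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

## Appendix A. Proofs of Section 3

### A.1 Jointly Trained Embeddings

*Proof of Theorem 3.1.* We use the task of Section 4.3 and Theorem 4.2, which is proved in Appendix B. Put $c_\varepsilon=1/(10K^3)$.

**Part (a).** Place the anchors at distinct points of the unit circle and all other methods at the origin. The encoder $g(x,S)=v_S$ always picks $S$, and has accuracy at least $1-2/K$.

**A reference planner.** Set $v_{(j,s)}=\Phi(s,u_j)$, and choose $g(x)$ so that

$$
\langle g(x),v_{(j,s)}\rangle=-(s-\langle x,u_j\rangle)^2/h^2.
$$

The coordinate of $g$ that multiplies $s^2$ is constant. Use it to give each anchor the score $\log m$ and each unused method the score $-\log M$. Since $\sum_{l\in\mathbb Z}e^{-(l-z)^2}\le3$ for all $z$, the softmax denominator is at most $(K+4)m$.

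For a sampled measurement $(J,s)$, put $\theta=\langle X,u_J\rangle$. Then $|s-\theta|\le h/2+h|\Lambda|+(|\theta|-r)_+$, so $\mathbb E(s-\theta)^2\le4h^2$ for large $r$. Hence

$$
\mathcal L_d^*\le K^{-1}\log m+\log(K+4)+4. \tag{2}
$$

**A consequence of rigidity.** For arbitrary method vectors, define

$$
\Gamma_x(g)=\frac1K\,\mathbb E_{Y\sim\nu_x}\big[-\log(mq_Y(g))\big]+\frac1{K^2}\sum_{i=1}^K\big(-\log q_i(g)\big),
$$

where $i$ runs over the anchors. This function is convex in $g$. Its first term is nonnegative by Jensen's inequality, because $\nu_x(y)\le1/m$. Also,

$$
\mathbb E\,\Gamma_X(g(X,S))\le\mathcal L-K^{-1}\log m. \tag{3}
$$

Call $g$ *good for $x$* if $\Gamma_x(g)\le(\log r)/(4K)$. We claim:

> $(*)$ If $\bar g$ is measurable, takes values in a fixed subspace of dimension at most $d-1$, and $\bar g(x)$ is good for every $x\in G$, then $G$ has measure less than $1/r$.

To see this, put

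$$
\ell(x,y)=-\log\big(mq_y(\bar g(x))\big)=a(x)+\langle\bar g(x),v_1-v_y\rangle,
$$

where $a(x)=-\log(mq_1(\bar g(x)))$. Goodness gives $|a(x)|\le\log m+\frac K4\log r\le r$ and the third condition in (1). The second holds because $q$ is a probability vector. Project the vectors $v_1-v_y$ onto the subspace and apply Theorem 4.2.

**Part (c).** In dimension $d-1$, apply $(*)$ to each map $g(\cdot,i)$. By (3),

$$
\mathcal L_{d-1}^*\ge K^{-1}\log m+(1-1/r)\frac{\log r}{4K}.
$$

Comparing with (2) and using $d\le r^2$ proves (c) for large $d$.

**Part (b).** For the planner in question, (2) and (3) give $\mathbb E\Gamma_X(g(X,S))\le(\log r)/(4K^3)$ when $d$ is large. Call $x$ *regular* if $g(x,i)$ is good for $x$ for all $K$ anchors $i$. By Markov's inequality and a union bound, $X$ is regular with probability at least $1-1/K$.

For distinct anchors $i,i'$, let $G_{ii'}$ be the set of regular $x$ such that the planner picks $i$ on $(x,i)$ and $i'$ on $(x,i')$. If this set is nonempty, the tie rule implies $v_i\ne v_{i'}$. For $x\in G_{ii'}$, the segment from $g(x,i)$ to $g(x,i')$ meets the hyperplane $(v_i-v_{i'})^\perp$. Its first point in that hyperplane is good for $x$ by convexity. By $(*)$, the set $G_{ii'}$ has measure less than $1/r$.

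Thus, for $x$ outside a set of measure $1/K+K^2/r$, the planner picks $S$ for at most one value of $S$. Whenever it picks something else, its conditional probability of success is at most $1/K$. Its accuracy is at most $3/K+K^2/r\le\varepsilon$. ∎

### A.2 Rarity and Frozen Embeddings

Write $\Delta=\eta(F)-q(g(F))$. Let $i^*$ maximize $\eta$, and let $\hat\imath$ be the planner's choice. Since $q_{\hat\imath}\ge q_{i^*}$, the conditional regret is at most $\Delta_{i^*}-\Delta_{\hat\imath}$.

*Proof of Proposition 3.2.* Given $b\in\{\pm1\}^M$, append the coordinate $b_i$ to $v_i$ and the coordinate $\langle\Delta,b\rangle$ to $g(F)$. By Hoeffding's lemma, the conditional loss falls by at least $\frac12\langle\Delta,b\rangle^2$. Averaging over $b$ shows that some choice lowers $\mathcal L$ by at least $\frac12\mathbb E|\Delta|^2$. The regret is at most $\sqrt2\,\mathbb E|\Delta|$, so its square is at most $4(\mathcal L-\mathcal L_{d+1}^*)$. Let $\delta\downarrow0$ and sum over $d$, using $0\le\mathcal L_d^*\le\log M$. ∎

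*Proof of Proposition 3.3.* As a function of $g$, the conditional loss has gradient $-\sum_i\Delta_iv_i$ and Hessian at most $I$. One gradient step shows that $\mathbb E|\sum_i\Delta_iv_i|^2\le2\delta$. Taking inner products with each method vector gives $\|\Delta\|_\infty\le|\sum_i\Delta_iv_i|+2\mu$. The regret is at most $2\,\mathbb E\|\Delta\|_\infty$. ∎

## Appendix B. Proofs of Section 4

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the Gaussian $L^2$ norm. We use the following published results.

- **Anti-concentration** (Carbery and Wright, 2001). Under a log-concave probability law, a nonzero polynomial $p$ of degree at most $4$ satisfies $\Pr(|p|\le z(\mathbb Ep^2)^{1/2})=O(z^{1/4})$. In particular, its $L^1$ and $L^2$ norms are comparable.
- **Uniform convergence** (Vershynin, 2018, Theorem 8.3.23). Over a class of sets of VC dimension $V$, the expected largest deviation of an $m$-sample empirical measure from the true measure is $O(\sqrt{V/m})$.
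- **Radial isotropic position** (Barthe, 1998; Forster, 2002). Take finitely many vectors $v_y\in\mathbb R^n$, any $n$ of which are independent, and weights $\omega_y\in(0,1/n)$ summing to one. After an invertible linear change of coordinates, $\sum_y\omega_yv_yv_y^\top/|v_y|^2=I/n$.
- **Remez inequality** (Brudnyi and Ganzburg, 1973). A polynomial of degree $i$ that is bounded by $1$ on half the volume of the unit ball of $\mathbb R^r$ is bounded by $(8r)^i$ on the whole ball.

### B.1 Measurement Directions

*Proof of Proposition 4.1.* Take independent copies of $U$. We have $|U|\le1$, $\mathbb EU=0$ and $\mathbb E|U|^2\ge1/9$. Hoeffding's inequality over the blocks shows that (a) fails with probability at most $O(m^2)e^{-\Omega(r^{1/3})}=o(1)$.

For (b), first let $\sigma$ be standard Gaussian and independent of $U$. The polynomial $\langle\lambda,\Phi(\sigma,U)\rangle$ has degree at most $4$ in at most $r+1$ independent variables. Some coefficient has magnitude at least $1/(r\sqrt d)$. Expanding in the $O(r^4)$ orthonormal product polynomials of degree at most $4$ shows that its $L^2$ norm is $\gtrsim1$. By anti-concentration, it lies in $[-z,z]$ with probability $\lesssim z^{1/4}$.

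For fixed $\sigma$, the sets $\{u:|\langle\lambda,\Phi(\sigma,u)\rangle|\le z\}$ have VC dimension $O(d)$. Apply uniform convergence and integrate over $\sigma$. With probability at least $1/2$, replacing $U$ by $u_J$ changes all these probabilities by $O(\sqrt{d/m})\lesssim h^2$. Finally, under (a), the density of $\mathcal N(0,|u_j|^2)$ is at most four times the standard Gaussian density. ∎

### B.2 Averages of Ridge Functions

Let $\Pi_l$ be the Gaussian orthogonal projection onto polynomials of degree at most $l$, and put $k=12N$. Define $\nu'_x$ like $\nu_x$, but with the wider noise $rh\Lambda$. For a function $f$ on measurement labels, put $Tf(x)=\mathbb E_{\nu_x}f$ and $T'f(x)=\mathbb E_{\nu'_x}f$.

**Proposition B.1 (Smoothing).** *The following hold for functions with values in a Euclidean space.*

*(a) If $\phi(x)=\frac1m\sum_j\phi_j(\langle x,u_j\rangle)$ with $|\phi_j|\le1$, then $\|\phi-\Pi_l\phi\|^2\le1/m+r^{-(l+1)/3}$. In particular, $\|\phi-\Pi_l\phi\|\le2h^2$ for $l\ge k-1$.*

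*(b) If $|f|\le1$, then $\|T'f-Tf\|\lesssim h^2$.*

*Proof.* (a) Expand the $j$-th summand in orthonormal Hermite polynomials $H_i(\langle x,u_j\rangle/|u_j|)$. Standard jointly Gaussian variables $A,B$ with correlation $\varrho$ satisfy $\mathbb EH_i(A)H_{i'}(B)=\mathbf 1_{i=i'}\varrho^i$. So the parts of degree above $l$ have norm at most $1$ and pairwise inner products at most $r^{-(l+1)/3}$. Averaging proves (a).

(b) Both $Tf$ and $T'f$ have the form in (a), so it suffices to treat degrees $i\le k$. The $i$-th Hermite coefficient of $x\mapsto f(j,[\langle x,u_j\rangle+z])$ is

$$
\int f(j,[s])\,\psi_{ij}(s-z)\,ds,
$$

where $\psi_{ij}(s)$ is $H_i(s/|u_j|)$ times the $\mathcal N(0,|u_j|^2)$ density. Its second derivative in $z$ is $O_i(1)$, since $|u_j|\ge1/4$. Averaging over a centered $z$ of variance at most $2r^2h^2$ therefore changes its value at $z=0$ by $O_i(r^2h^2)$. Apply this to both noise laws. ∎

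### B.3 Large Scores

For the rest of the appendix, assume the hypotheses of Theorem 4.2 with $n<d$. By adding zero coordinates, take $n=d-1\le r^2$.

**Proposition B.2 (Near-null directions).** *If $N$ is large enough, there are vectors $w_y\in\mathbb R^n$ with $|w_y|\le1$ and a set $G_1\subset\{|x|\le r/2\}$ of measure at least $r^{-4}$ such that:*

*(a) the matrix $\Sigma(x)=\mathbb E_{\nu_x}w_Yw_Y^\top$ satisfies $\mathbb E\Sigma(X)\succeq I/(16r^3)$;*

*(b) for every $x\in G_1$, some unit vector $\hat g$ satisfies $\mathbb E_{\nu_x}|\langle\hat g,w_Y\rangle|\lesssim h^2$.*

*Proof.* Shrink $G$, keeping measure at least $1/(2r)$, so that $|x|\le r/2$ and $g$ is bounded on it. Perturb the $v_y$ so that any $n$ are independent, changing $\ell$ by at most $\log2$ on $G$. For $x\in G$ we have $\nu_x(y)\le1/m$ and $\nu'_x(y)\le1/(rm)$. Define

$$
\operatorname{cost}(x,y)=\nu_x(y)\,\ell(x,y)_++\nu'_x(y)\,(\log r-\ell(x,y))_+.
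$$

Since $z_+\le e^z$ and $\sum_ye^{-\ell}\le2m$, both $\mathbb E_{\nu_x}(-\ell)_+$ and $\mathbb E_{\nu'_x}(\log r-\ell)_+$ are at most $2$. Hence

$$
\sum_y\operatorname{cost}(x,y)\le\tfrac14\log r+5,\qquad \mathbb E_{\nu_x}|\ell|\le\tfrac14\log r+5. \tag{4}
$$

Put $\pi(y)=\mathbb E[\nu'_X(y)\mid X\in G]$, so that $0<\pi(y)\le1/(rm)$. Let $B$ be the set of labels with

$$
\mathbb E[\operatorname{cost}(X,y)\mid X\in G]\le\tfrac23\pi(y)\log r.
$$

By (4), $\pi(B)\ge1/2$. Put the vectors indexed by $B$ in radial isotropic position for the weights $\pi/\pi(B)$, and apply the inverse transpose map to $g$.

Collect the shortest of these vectors into a set $B'\subset B$ with $\frac1{8n}\le\pi(B')\le\frac1{4n}$. Rescale $v$ and $g$ inversely, so that $|v_y|\le1$ on $B'$ and $|v_y|\ge1$ on $B\setminus B'$. Define $w_y=v_y/|v_y|$ on $B\setminus B'$, and $w_y=0$ elsewhere.

*Part (a).* Isotropy gives $\sum_y\pi(y)w_yw_y^\top\succeq I/(2n)-I/(4n)$. Therefore $\mathbb E\,T'(ww^\top)(X)\succeq I/(8rn)$. Proposition B.1(b) now gives (a) for large $N$.

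*Part (b).* Consider

$$
D(x)=\sum_{y\in B'}\big(\nu'_x(y)\log r-\operatorname{cost}(x,y)\big).
$$

We have $D\le\log r$ and $\mathbb E[D(X)\mid X\in G]\ge(\log r)/(24n)$. So $D\ge(\log r)/(48n)$ on a subset of $G$ of measure at least $1/(96rn)$. By the definition of the cost,

$$
D(x)\le\sum_{y\in B'}\big(\nu'_x(y)-\nu_x(y)\big)\ell(x,y)=\big\langle(a(x),g(x)),\,(T'f-Tf)(x)\big\rangle,
$$

where $f(y)=\mathbf 1_{B'}(y)(1,v_y)$ has norm at most $\sqrt2$.

By Proposition B.1(b), $|(T'f-Tf)(x)|\lesssim h^2$ outside a set of measure $r^{-5}$. Remove that set from the subset above to obtain $G_1$. On $G_1$ we have $|a|+|g|\gtrsim h^{-2}$, and hence $|g|\gtrsim h^{-2}$ if $N$ is large. Finally, (4) gives

$$
\mathbb E_{\nu_x}|\langle g(x),w_Y\rangle|\le\mathbb E_{\nu_x}|\ell|+|a(x)|\le2r.
$$

Take $\hat g=g(x)/|g(x)|$. ∎

### B.4 Bounded Rational Functions

The next estimate lets us follow a near-null direction smoothly without assuming a gap between eigenvalues.

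**Proposition B.3 (Local regularity).** *Let $R=A/b$ on $\mathbb R^r$, where $A$ is a vector of real polynomials, $b$ is a real polynomial with no real zero, and all degrees are at most $D\ge1$. Suppose $|R|\le1$ on $\mathbb R^r$. For $\delta\in(0,1)$, put $\rho=\delta/(128\,e\,rD^2)$. Every $x_0$ outside a set of measure $\delta$ satisfies*

$$
|\partial^\alpha R(x)|\le C_{|\alpha|}\,\rho^{-|\alpha|}\qquad\text{for all }\alpha\text{ and all }|x-x_0|\le\rho.
$$

*Proof.* Restrict $R$ to a line, parametrized by arc length $s$. The restriction has at most $D$ poles $z_i$ and is bounded at infinity. Multiply by a Blaschke product and apply the maximum principle. This gives the classical bound

$$
|R(s)|\le\prod_i\left|\frac{s-\bar z_i}{s-z_i}\right|,
$$

where the product runs over the poles in the same half-plane as $s$.

Suppose a real $s_0$ is at distance at least $\delta/(2D)$ from every $\operatorname{Re}z_i$. On the complex disc of radius $\rho_0=\delta/(8D^2)$ around $s_0$, each factor is at most $1+2/(3D)$, so $|R|\le2$ there. The other $s_0$ have Gaussian measure at most $\delta/2$.

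By Fubini's theorem and Markov's inequality, every $x_0$ outside a set of measure $\delta$ has this disc bound in at least half of all directions. Let $R_i$ be the homogeneous Taylor term of degree $i$ at such an $x_0$. Cauchy's estimate gives $|R_i|\le2\rho_0^{-i}$ on half of the unit ball. The Remez inequality gives $|R_i|\le2(8r/\rho_0)^i$ on the whole ball.

By polarization, the symmetric multilinear map associated with $R_i$ has norm at most $2(8er/\rho_0)^i=2(2\rho)^{-i}$. The Taylor series thus converges for $|x-x_0|<2\rho$, and equals $R$ there by analyticity. Termwise differentiation proves the claim. ∎

### B.5 Propagation of a Double Zero

This is the step that uses the exact inequality $n<d$.

Let $\xi\sim\mathcal N(0,I_r)$, and let $J$ be independent and uniform. Let $W$ be a random vector in the unit ball of $\mathbb R^n$ that is a function of $(J,\langle\xi,u_J\rangle)$ and of independent noise. For $\beta:\mathbb R^r\to\mathbb R^n$, define

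$$
\|\beta\|_*=\mathbb E|\langle\beta(\xi),W\rangle|.
$$

**Proposition B.4 (Propagation).** *Suppose all partial derivatives of $\beta$ of order at most $3$ have norm at most $1$ everywhere. Suppose also that $\|\partial^\alpha\beta\|_*\le\kappa$ for $|\alpha|\le1$, where $h\le\kappa\le1$. Then $\|\partial^\alpha\beta\|_*\lesssim\kappa^{1/15}$ for $|\alpha|=2$.*

*Proof.* Put $\tau=\kappa^{1/3}$. Write $\xi=\xi'+\tau\zeta$, with independent $\xi'\sim\mathcal N(0,(1-\tau^2)I)$ and $\zeta\sim\mathcal N(0,I)$. Set

$$
\sigma=\langle\zeta,u_J\rangle,\qquad L(z)=\sigma-\langle z,u_J\rangle.
$$

Then $L(\zeta)=0$. Conditionally on $\mathcal F=(\xi',J,\sigma,W)$, the projection of $\zeta$ onto $u_J^\perp$ is standard Gaussian.

Let $p(z)$ be $\tau^{-2}$ times the quadratic Taylor polynomial at $0$ of $z\mapsto\langle\beta(\xi'+\tau z),W\rangle$. Taylor's theorem and the hypotheses give

$$
\mathbb E\big(|p(\zeta)|+|\nabla p(\zeta)|\big)\lesssim\kappa/\tau^2+\tau\lesssim\tau. \tag{5}
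$$

Decompose $p=p_0+p_1L+bL^2$, where $b$ is a scalar and $p_0,p_1$ depend only on the projection of $z$ onto $u_J^\perp$. The Hessian entries of $p$ are at most $1$ in magnitude and $|u_J|\ge1/4$, so $|b|\lesssim1$.

On $\{L=0\}$, we have $p=p_0$ and $\langle\nabla p,u_J\rangle=-|u_J|^2p_1$. The Gaussian $L^1$ norms of $p_0$ and $p_1$ are therefore at most $4\,\mathbb E[\,|p(\zeta)|+|\nabla p(\zeta)|\mid\mathcal F\,]$. The coefficients of a quadratic polynomial are $\lesssim$ its Gaussian $L^1$ norm. Hence, if $E$ denotes the norm of the coefficient vector of $p-bL^2$, then (5) implies

$$
\mathbb E\big[E\,\mathbf 1_{|\sigma|\le r}\big]\lesssim\tau. \tag{6}
$$

Each coordinate of $\Phi(\sigma,u_J)$ is a distinct coefficient of $L^2$, multiplied by $1$ or $\pm\frac12$. So there is a fixed linear map $\Psi$ on coefficient vectors, of norm at most one, with $\Psi(L^2)=\Phi(\sigma,u_J)$.

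For fixed $\xi'$, the polynomial $p$ depends linearly on $W\in\mathbb R^n$. Since $n<d$, we can measurably choose a unit vector $\lambda(\xi')\in\mathbb R^d$ orthogonal to all possible values of $\Psi(p)$. It follows that

$$
|b|\,\big|\langle\lambda(\xi'),\Phi(\sigma,u_J)\rangle\big|\le E.
$$

The pair $(J,\sigma)$ is independent of $\xi'$. By Proposition 4.1(b) and (6), every $z>0$ satisfies

$$
\mathbb E|b|\lesssim\tau/z+z^{1/4}+h^2+\Pr(|\sigma|>r).
$$

Taking $z=\tau^{4/5}$ gives $\mathbb E|b|\lesssim\kappa^{1/15}$.

Finally, let $|\alpha|=2$. The quantity $\langle\partial^\alpha\beta(\xi),W\rangle$ differs from $\partial^\alpha p$ by at most $\tau\|\zeta\|_1$. Also, $|\partial^\alpha p|\le\min\{1,\,2|b|+2E\}$. Taking expectations proves the claim. ∎

### B.6 Proof of Rigidity

*Proof of Theorem 4.2.* Take $w_y$, $\Sigma$ and $G_1$ from Proposition B.2.

**Step 1: A rational substitute for the null-space projection.** Let $\bar\Sigma=\Pi_k\Sigma$. The Laplace density gives

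$$
|\partial_a\nu_x(y)|\le\nu_x(y)/h\qquad(1\le a\le r). \tag{7}
$$

Thus $\Sigma$ and $h\,\partial_a\Sigma$ both satisfy the hypothesis of Proposition B.1(a). Since $\partial_a\Pi_k=\Pi_{k-1}\partial_a$, we obtain

$$
\|\Sigma-\bar\Sigma\|\le2h^2,\qquad\|\partial_a\Sigma-\partial_a\bar\Sigma\|\le2h. \tag{8}
$$

Define

$$
\Omega=\bar\Sigma^2+\sum_a(\partial_a\bar\Sigma)^2,\qquad P=h(hI+\Omega)^{-1}.
$$

The matrix $\bar\Sigma$ is symmetric, so $\Omega\succeq0$. Hence $0\preceq P\preceq I$, $P\Omega P\preceq hI$ and $(I-P)^2\preceq\Omega/h$. In particular,

$$
\|\bar\Sigma P\|_{\rm op}\le\sqrt h,\qquad\|(\partial_a\bar\Sigma)P\|_{\rm op}\le\sqrt h. \tag{9}
$$

The pair $(P,\bar\Sigma P/\sqrt h)$ is rational, with denominator $\det(hI+\Omega)$, degrees at most $2kn$ and norm at most $2r$. Apply Proposition B.3 with $\delta=r^{-5}$. For large $r$ and every $x_0$ outside a set of measure $r^{-5}$,

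$$
|\partial^\alpha P(x)|+h^{-1/2}|\partial^\alpha(\bar\Sigma P)(x)|=O_{|\alpha|}\big(r^{1+11|\alpha|}\big)\quad\text{if }|x-x_0|\le r^{-11}. \tag{10}
$$

These exponents do not depend on $N$.

**Step 2: Nondegeneracy in a small neighborhood.** Put $t=r^{-30}$. For $i=1,\dots,48$, define

$$
\varrho_i=1-it^2,\qquad t_i=\sqrt{1-\varrho_i^2}\in[t,10t],\qquad X_i=\varrho_ix_0+t_i\xi,
$$

where $\xi$ is standard Gaussian. Let $\omega_i$ be the Lagrange weights for extrapolating from the nodes $\varrho_i$ to $0$. They satisfy $\sum_i|\omega_i|\le48t^{-94}$.

The operator $\mathcal U\phi(x_0)=\sum_i\omega_i\,\mathbb E_\xi\phi(X_i)$ multiplies the Hermite component of degree $l$ by $\mu_l=\sum_i\omega_i\varrho_i^l$. We have $\mu_0=1$ and $\mu_l=0$ for $1\le l\le47$. For larger $l$, the interpolation remainder formula gives $|\mu_l|\le\binom l{48}\le2^l$.

Use this bound for $l\le k$, and use $|\mu_l|\le48t^{-94}$ for $l>k$. By Proposition B.1(a), for large $N$ and then large $r$,

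$$
\|\mathcal U\Sigma-\mathbb E\Sigma(X)\|\le2^k(m^{-1}+r^{-16})^{1/2}+96\,t^{-94}h^2\le r^{-7}.
$$

Combine this with Proposition B.2(a) and Chebyshev's inequality. Outside a set of measure $r^{-5}$,

$$
\mathcal U\Sigma(x_0)\succeq r^{-4}I. \tag{11}
$$

**Step 3: The base point.** If $x_0$ is standard Gaussian, then so is each $X_i$. By (8) and Markov's inequality, outside one more set of measure $r^{-5}$,

$$
|\Sigma-\bar\Sigma|(x_0)+\sum_a|\partial_a\Sigma-\partial_a\bar\Sigma|(x_0)+\sum_i\mathbb E_\xi|\Sigma-\bar\Sigma|(X_i)\lesssim h. \tag{12}
$$

Since $G_1$ has measure at least $r^{-4}$, we can fix $x_0\in G_1$ satisfying (10)–(12). Let $\hat g$ be the unit vector given by Proposition B.2(b).

That proposition and (7) give $|\Sigma(x_0)\hat g|\lesssim h^2$ and $|\partial_a\Sigma(x_0)\hat g|\lesssim h$. By (12), $\hat g^\top\Omega(x_0)\hat g\lesssim h^2$. Therefore

$$
|\hat g-P(x_0)\hat g|\lesssim\sqrt h. \tag{13}
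$$

By (11) and the bound on the weights, some $i$ satisfies $\mathbb E\,\hat g^\top\Sigma(X_i)\hat g\ge t^{96}$. Fix this $i$. Draw $Y\sim\nu_{X_i}$ and set $W=w_Y$. This $W$ has the form required in Section B.5. Since $|\langle\hat g,W\rangle|\le1$,

$$
\mathbb E|\langle\hat g,W\rangle|\ge t^{96}=r^{-2880}. \tag{14}
$$

**Step 4: All derivatives nearly vanish.** Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Define

$$
\gamma(\xi)=\chi(|\xi|^2/r^2)\,P(\varrho_ix_0+t_i\xi)\,\hat g.
$$

On the support of the cutoff, the argument of $P$ is within $r^{-11}$ of $x_0$. By (10), all partial derivatives of $\gamma$ of order at most $201$ are bounded by $r^2$.

For $|\xi|\le r$, the bounds (9) and (10) and the identity

$$
\bar\Sigma\,\partial_aP=\partial_a(\bar\Sigma P)-(\partial_a\bar\Sigma)P
$$

give $|\bar\Sigma(X_i)\,\partial^\alpha\gamma(\xi)|\lesssim\sqrt h$ when $|\alpha|\le1$. The event $|\xi|>r$ has probability at most $h$. Using (12), we obtain

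$$
\|\partial^\alpha\gamma\|_*^2\le\mathbb E\big[(\partial^\alpha\gamma)^\top\Sigma(X_i)\,\partial^\alpha\gamma\big]\lesssim\sqrt h\qquad(|\alpha|\le1).
$$

Now apply Proposition B.4 to $\beta=r^{-2}\partial^\alpha\gamma$ for $|\alpha|=0,1,\dots,198$ in turn. Each round controls one more order of derivatives. With $c_0=15^{-200}$, this gives

$$
\|\partial^\alpha\gamma\|_*\lesssim h^{c_0}\qquad(|\alpha|\le200). \tag{15}
$$

**Step 5: Contradiction.** Let $\xi_0=(1-\varrho_i)x_0/t_i$. Then $|\xi_0|\le1$ and $\gamma(\xi_0)=P(x_0)\hat g$.

On the event $|\xi|\le r$, expand $\gamma(\xi_0)$ around $\xi$ to order $200$. The cutoff equals one along the segment, and $\|\xi-\xi_0\|_1\le2r^{3/2}$. By (10), the remainder is at most

$$
O(r)\,\big(10t\cdot r^{11}\cdot2r^{3/2}\big)^{201}\le r^{-3000}.
$$

Take the inner product of the expansion with $W$, and use (13) and (15). This yields

$$
\mathbb E|\langle\hat g,W\rangle|\le r^{C_0}h^{c_0}+r^{-3000},
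$$

where $C_0$ does not depend on $N$.

Choose $N$ large enough for the earlier steps and so that $c_0N\ge C_0+3000$. The right side is then at most $2r^{-3000}$, which contradicts (14) for large $r$. Hence $n\ge d$. ∎
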